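\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Efficiency bounds for minimum $L^q$-distance estimators\\ in exponential-polynomial models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much can be gained by tuning the minimum $L^q$-distance estimators of Betsch, Ebner and Klar in the full exponential-polynomial model of degree $d$ on the half line. Our criterion is the asymptotic mean squared error in the Fisher metric, relative to maximum likelihood. We take its infimum over all $q\in[1,\infty)$ and all positive integrable weights, which may depend on the true parameter but not on the sample or its size. For $d\le2$ the infimum equals one. For every $d\ge3$ it is unbounded over the model. If the valleys of the log-density have depth at most $B\ge1$, its worst case is of exact order $B^{3/2}$ for $d=3$. For $d\ge5$ it lies between constant multiples of $B^{\lceil 2d/3\rceil}$ and $B^{2d/3+\gamma}$, where $\gamma$ is an absolute constant. The lower bounds extend to data-driven tuning that converges to a deterministic choice of exponent and weight.
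\end{abstract}

\section{Introduction}

Estimation methods that avoid the normalization constant of a density usually leave some choices to the statistician. When such a method performs poorly, one would like to know whether the method or the tuning is at fault. We consider this question for the estimators of \citet{BEK}, which minimize a weighted $L^q$-norm of the empirical error in a Stein-type identity for the distribution function. These authors prove consistency and report good simulation results for a two-parameter exponential-polynomial family, their example of a non-normalized model. They leave open the limit distribution, the choice of $q$ and of the weight $w$, and the behavior for polynomials with more free coefficients.

There are reasons to expect much from tuning. Optimal weights are known for classical minimum distance estimators of a single parameter [see \citet{Boos} and \citet{LaRiccia}]. Under regularity conditions, full efficiency in non-normalized models is reached by Stein's method of moments with suitable test functions [\citet{EFGPS}] and by the estimators of \citet{UKTM}. On the other hand, methods built on $p'/p$ have trouble with the masses of separated modes [\citet{WK}]. \citet{KHR} show that score matching can be very inefficient once a smoothed step function is among the sufficient statistics, whereas \citet{PRSLMR} prove polynomial upper bounds for its sample complexity when the log-density is a polynomial of fixed degree. \citet{NY} characterize when a given scoring rule estimator is efficient. None of these results decides whether some pair $(q,w)$ makes the minimum $L^q$-distance estimator competitive. For the exponential-polynomial model, we know of no earlier bound that goes beyond the Cram\'er--Rao inequality and holds for all such pairs.

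We show that the answer changes at degree three. Up to degree two, full efficiency can be approached at every parameter. From degree three on, the loss is unbounded, even if $q$ and $w$ are chosen with knowledge of the true parameter. We find its exact order of growth for cubics, and the exponent of growth up to an absolute additive constant in higher degrees. As in \citet{KHR}, our lower bounds use perturbations that jump inside a valley of the density. The new difficulty is that a well-chosen weight can detect such a jump, and that the limiting estimator is nonlinear for $q\ne2$. We deal with both by counting the zeros of differences of residuals.

Section \ref{sec:main} contains the setting and the main theorem, and Section \ref{sec:limit} the limit distribution. In Section \ref{sec:tools} we prepare the two examples which give the lower bounds (Sections \ref{sec:light} and \ref{sec:hidden}). Upper bounds are the subject of Section \ref{sec:upper}, with the longer proofs placed in the appendix. Section \ref{sec:notes} lists what remains open.

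\section{The estimators and their best possible risk}\label{sec:main}

Let $\Theta=\R^{d-1}\times(-\infty,0)$ and $p_\vartheta(x)\propto\exp(\vartheta_1x+\dots+\vartheta_dx^d)$, $x>0$. Given an i.i.d.\ sample $X_1,\dots,X_n$, the estimator of \citet{BEK} minimizes $\|\eta_n(\cdot,\vartheta)\|_{q,w}$ over $\Theta$, where
\[
\eta_n(t,\vartheta)=-\frac1n\sum_{j=1}^n\Big(\frac{p_\vartheta'(X_j)}{p_\vartheta(X_j)}\min\{X_j,t\}+\mathbf 1\{X_j\le t\}\Big),\qquad
\|\xi\|_{q,w}^q=\int_0^\infty|\xi|^q\,w\dd t .
\]
Throughout, $1\le q<\infty$, and $w$ is positive and integrable.

Fix the true parameter $\vartheta$ and put $p=p_\vartheta$, $V(x)=-\sum_k\vartheta_kx^k$ and $s=p'/p=-V'$. We write
\[
Pg=\int_0^\infty gp\dd x,\qquad \|g\|^2=Pg^2-(Pg)^2,\qquad \cT f=f'+sf,\qquad m_t(x)=\min\{x,t\},\quad t\in[0,\infty].
\]
Let $\cP$ be the space of polynomials of degree at most $d$ modulo constants, identified with $\R^d$ through the coefficients. On $\cP$, the norm $\|\cdot\|$ is that of the Fisher information. Let $\G$ be the centered Gaussian process, linear on $L^2(p)$, with $\E(\G g)^2=\|g\|^2$. Define
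\[
G(t)=-\G(\cT m_t),\qquad Ug(t)=\int_{(0,\infty)}m_t\,p\dd g ,
\]
where $g$ is piecewise polynomial. Such functions are always taken right-continuous, with finitely many pieces. For $\xi\in C[0,\infty]$, let $\Pi\xi=\Pi_{q,w}\xi$ be the minimizer of $\|\xi-U\ell\|_{q,w}$ over $\ell\in\cP$. We show in Section \ref{sec:limit} that it is unique, and that $\Pi G$ is the limit in distribution of $\sqrt n$ times the estimation error. The corresponding limit for maximum likelihood has expected squared norm $d$. The loss under optimal tuning is therefore
\[
\Lambda(\vartheta)=\frac1d\,\inf_{q,w}\E\|\Pi_{q,w}G\|^2 .
\]
We compare it with the depth of the deepest valley of $\log p$,
\[
H(\vartheta)=\sup_{0\le x\le y\le z}\big(V(y)-\max\{V(x),V(z)\}\big),
\]
which vanishes exactly for unimodal (including decreasing) densities. Both $\Lambda$ and $H$ are invariant under rescaling of the data. Put $\Lambda_d(B)=\sup\{\Lambda(\vartheta)\mid H(\vartheta)\le B\}$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$, and $\asymp$ means equality up to such factors.

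\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma$ such that the following holds for all $B\ge1$.
\begin{itemize}
\item[(i)] If $d\le2$, then $\Lambda(\vartheta)=1$ for every $\vartheta\in\Theta$.
\item[(ii)] If $d=3$, then $cB^{3/2}\le\Lambda_3(B)\le CB^{3/2}$.
\item[(iii)] If $d\ge4$, then $cB^{\kappa_d}\le\Lambda_d(B)\le CB^{2d/3+\gamma}$, where $\kappa_4=3/2$ and $\kappa_d=\lceil2d/3\rceil$ for $d\ge5$.
\end{itemize}
The upper bounds remain valid if only $q=2$ is allowed.
\end{theorem}

In particular, for each degree the loss is bounded over the unimodal members of the model.

\section{Uniqueness and limit distribution}\label{sec:limit}

\begin{lemma}\label{lem:cheb}
If $\ell\in\cP$ has degree $k\ge1$, then $U\ell$ has at most $k-1$ zeros in $(0,\infty]$, where finite zeros are counted with multiplicity. Given at most $d-1$ points of $(0,\infty)$, some $U\ell$ changes sign at these points and has no other zero in $(0,\infty]$.
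\end{lemma}

\begin{proof}
The function $v=U\ell$ satisfies $v(0)=0$, $v'(\infty)=0$ and $v''=-\ell'p$. Two applications of Rolle's theorem give the first claim. For the second, given $k$ points, choose $\ell\neq0$ of degree at most $k+1$ such that $U\ell$ vanishes at them.
\end{proof}

The conclusion of the next lemma involves neither $q$ nor $w$, which is why our lower bounds are uniform. The argument comes from approximation theory. It combines a zero count of the kind used by \citet{PZ} with the uniqueness proof of \citet{Jackson}.

\begin{lemma}\label{lem:two}
Let $\xi_1,\xi_2\in C[0,\infty]$, and let $\ell_i$ minimize $\|\xi_i-U\ell\|_{q,w}$ over $\cP$. Then $v=\xi_1-\xi_2-U(\ell_1-\ell_2)$ has at least $d$ distinct zeros in $(0,\infty)$.
\end{lemma}

\begin{proof}
Put $r_i=\xi_i-U\ell_i$. By optimality there are bounded measurable $\psi_i$ such that $\psi_i(t)$ is a subgradient of $|\cdot|^q$ at $r_i(t)$ and $\int\psi_i\,U\ell\,w\dd t=0$ for all $\ell\in\cP$. Monotonicity of subgradients gives $(\psi_1-\psi_2)v\ge0$.

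Suppose that $v$ has fewer than $d$ zeros. By Lemma \ref{lem:cheb}, some $U\ell$ has the sign of $v$ off these zeros, and so $\psi_1=\psi_2$ almost everywhere. For $q>1$ this gives $v\equiv0$, a contradiction. For $q=1$ it gives $r_1r_2\ge0$ everywhere. Then $r_1+r_2$ vanishes only at zeros of $v$, and $\psi_1=\mathrm{sgn}(r_1+r_2)$ almost everywhere. Choosing $U\ell$ with the sign of $r_1+r_2$ yields $\int\psi_1\,U\ell\,w\dd t>0$, again a contradiction.
\end{proof}

Taking $\xi_1=\xi_2$ and using Lemma \ref{lem:cheb}, we see that the minimizer is unique. Since $\cP$ has finite dimension, $\Pi$ is continuous. Clearly $\Pi(\xi+U\ell)=\Pi\xi+\ell$. The limit theorem now follows along standard lines [cf.\ \citet{Millar} and \citet{dJH}].

\begin{theorem}\label{thm:limit}
Let $q_n\ge1$ and the weights $w_n$ be possibly random, with $q_n\to q$ and $\int|w_n-w|\dd t\to0$ in probability for some deterministic pair $(q,w)$. If the estimator $\widehat\vartheta_n$ minimizes $\|\eta_n(\cdot,\vartheta')\|_{q_n,w_n}$ over $\vartheta'\in\Theta$ up to $o_{\mathbb P}(n^{-1/2})$, then $\sqrt n(\widehat\vartheta_n-\vartheta)\to\Pi_{q,w}G$ in distribution. Consequently,
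\[
\liminf_{n\to\infty}n\,\E\|\widehat\vartheta_n-\vartheta\|^2\ge d\,\Lambda(\vartheta).
\]
\end{theorem}

\begin{proof}
We have $\sqrt n\,\eta_n(\cdot,\vartheta+\ell/\sqrt n)=G_n-U_n\ell$, where $G_n=\sqrt n\,\eta_n(\cdot,\vartheta)$ and $U_n\ell(t)=n^{-1}\sum_j\ell'(X_j)m_t(X_j)$. The indicators of half lines, and the products of the $m_t$ with a fixed polynomial, form VC-subgraph classes with square integrable envelopes. They are thus Donsker classes [Sections 2.5 and 2.6 of \citet{VW}]. As $P\cT m_t=0$, we get $G_n\to G$ in distribution and $U_n\ell\to U\ell$ in probability, both in the supremum norm. The paths of $G$ are continuous on $[0,\infty]$ because $t\mapsto\cT m_t$ is continuous in $L^2(p)$.

Moreover, $\|\xi\|_{q_n,w_n}\to\|\xi\|_{q,w}$ in probability, uniformly over $|\xi|\le1$. Hence the rescaled criterion converges in distribution to $\ell\mapsto\|G-U\ell\|_{q,w}$, uniformly on compact sets. For some $a>0$, with probability tending to one, $\|U_n\ell\|_{q_n,w_n}\ge a\|\ell\|$ for all $\ell$. Comparison with $\ell=0$ shows that $\sqrt n(\widehat\vartheta_n-\vartheta)$ is tight. Since $\Theta$ is open and the limit has a unique minimizer, the argmax theorem [Theorem 3.2.2 of \citet{VW}] applies. The last claim follows from the Portmanteau theorem.
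\end{proof}

Integration by parts gives $\mathrm{Cov}(G(t),\G g)=Ug(t)$. So if $g$ is piecewise polynomial and $\|g\|>0$, then
\begin{equation}\label{eq:split}
G=G^\perp+\zeta\,Ug/\|g\|,\qquad\text{where }\zeta=\G g/\|g\|\text{ is standard normal and independent of }G^\perp.
\end{equation}
In particular, the laws of $G$ and $G+Ug$ have total variation distance at most $\|g\|$. Next, let $h_1,\dots,h_d$ be an orthonormal basis of $\cP$ and $\ell^{ML}=\sum_i(\G h_i)h_i$. Then $\ell^{ML}$ is independent of $G-U\ell^{ML}$, and $\Pi G=\ell^{ML}+\Pi(G-U\ell^{ML})$. Hence $\Lambda\ge1$.

\section{Sign changes and separated modes}\label{sec:tools}

\begin{lemma}\label{lem:cross}
Let $\phi$ be piecewise polynomial and not constant on any interval, and put $M_\phi(u)=\int_{(0,u]}xp(x)\dd\phi(x)$. If $U\phi$ has $d$ distinct zeros in $(0,\infty)$, then at least one of the following holds.
\begin{itemize}
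\item[(a)] The derivative $\phi'$ has strictly alternating signs at some $d+1$ points, none of which is a break point.
\item[(b)] At some jump point $y$ of $\phi$ we have $|M_\phi(y)|\le y\,p(y)\,|\phi(y)-\phi(y-)|$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $M=M_\phi$ consists of finitely many continuous, strictly monotone pieces. By Fubini's theorem, $U\phi(t)=t\int_t^\infty M(u)u^{-2}\dd u$. If $z_1<\dots<z_d$ are zeros of $U\phi$ and $z_{d+1}=\infty$, then $M$ takes both signs on each $(z_k,z_{k+1})$. So $M$ changes sign at least $d$ times. Let $u_1<\dots<u_d$ be the first $d$ points where it does, and let $u_0=0$.

If $\phi$ jumps at some $u_k$ with $k\geq1$, then $M(u_k-)M(u_k)\le0$, which gives (b). Otherwise $M(u_k)=0$ for all $k$. Immediately to the right of $u_k$, the derivative $M'=xp\phi'$ then has the sign of $M$, which gives (a).
\end{proof}

We shall work with densities having a peak of width $N^{-1}$ at $0$ and one of width $N^{-1/2}$ near $1$, where $N$ is large. Precisely, suppose that for some $b\in[1/6,1/2]$,
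\begin{equation}\label{eq:W}
\begin{gathered}
cNx\le V(x)\le CNx\ \text{ on }[0,b],\qquad V(x)-V(1)\ge cN(x-1)^2-1\ \text{ on }[b,\infty),\\
V(x)-V(1)\le C\ \text{ for }|x-1|\le N^{-1/2}.
\end{gathered}
\end{equation}
Let $\pi_0,\pi_1$ be the probabilities of $[0,b]$ and $(b,\infty)$, and $P_0,P_1$ the corresponding conditional expectations. Under $P_0$, the density of $Nx$ at $u$ lies between $c\mathbf 1_{[0,1]}(u)$ and $Ce^{-cu}$. Under $P_1$, that of $\sqrt N(x-1)$ lies between $c\mathbf 1_{[-1,1]}(u)$ and $Ce^{-cu^2}$. We have
\begin{equation}\label{eq:mom}
p(0)\asymp N\pi_0,\qquad p(1)\asymp\sqrt N\pi_1,\qquad P_0x^k\asymp N^{-k},\qquad P_1|x-1|^k\asymp N^{-k/2}\qquad(k\le2d),
\end{equation}
and $p$ is exponentially small in $N$ on each compact subset of $(0,1)$. The decomposition of the variance and the equivalence of norms on $\cP$ give, for $\ell=\sum_{j=1}^da_j(1-x)^j$,
\begin{equation}\label{eq:var}
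\|\ell\|^2\ge c\,\pi_1\sum_{j=1}^da_j^2N^{-j}+\pi_0\pi_1(P_1\ell-P_0\ell)^2 .
\end{equation}

Both of our examples have the form
\begin{equation}\label{eq:family}
V(x)=Nx(1-x)^2Q(x)+\beta x\log N,
\end{equation}
with a fixed $\beta\in\R$ and a fixed polynomial $Q$ of degree $d-3$ that is positive on $[0,\infty)$ and nondecreasing on $[1,\infty)$. For large $N$, condition \eqref{eq:W} holds with $b=1/2$, and $\pi_0/\pi_1\asymp N^{\beta-1/2}$. Also $H(\vartheta)\le CN$, since $|V|\le CN$ on $[0,2]$ and $V$ increases on $[2,\infty)$. As $\Lambda\ge1$, the lower bounds of Theorem \ref{thm:main} follow from the next two theorems on taking $N=B/C$.

\section{Example: A light mode at the origin}\label{sec:light}

\begin{theorem}\label{thm:light}
Let $d\ge3$, and take $Q(x)=(1+x)^{d-3}$ and $\beta=2-d$ in \eqref{eq:family}. For all $N\ge C$ and all $(q,w)$, we have $\E\|\Pi_{q,w}G\|^2\ge cN^{3/2}$.
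\end{theorem}

\begin{proof}
Here $\pi_0\asymp N^{3/2-d}$ and $\pi_1\asymp1$. Put $y=1-1/d$, $K=N^{1/4}$, and
\[
g(x)=Kx\quad\text{for }x<y,\qquad g(x)=-(1-x)^d\quad\text{for }x\ge y .
\]
By \eqref{eq:mom}, $\|g\|^2\le C(\pi_0K^2N^{-2}+N^{-d})\le CN^{-d}$. We claim that, for some $\varepsilon>0$ depending only on $d$,
\begin{equation}\label{eq:claim}
U(g-\ell)\text{ has fewer than $d$ zeros in }(0,\infty)\quad\text{whenever }\ell\in\cP,\ \|\ell\|\le\varepsilon N^{3/4-d/2}.
\end{equation}

Write such an $\ell$ as $\sum_{j=1}^da_j(1-x)^j$. By \eqref{eq:var},
\[
|a_j|\le C\varepsilon N^{3/4-(d-j)/2}\qquad\text{and}\qquad|P_1\ell-P_0\ell|\le C\varepsilon .
\]
Then \eqref{eq:mom} gives $|P_1\ell|\le C\varepsilon$ and $|P_0\ell-\ell(0)|\le C\max_j|a_j|/N\le C\varepsilon$. Hence $|\sum_ja_j|=|\ell(0)|\le C\varepsilon$. Since $|a_j|\le C\varepsilon$ for $j\le d-2$ and $|a_{d-1}|\le C\varepsilon K$, we obtain $|a_{d-1}+a_d|\le C\varepsilon$ and $\max_j|a_j|\le C\varepsilon K$. Fix $\varepsilon$ so small that
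\begin{equation}\label{eq:coef}
1+a_d+a_{d-1}>0\qquad\text{and}\qquad|\ell'|\le K/2\ \text{ on }[0,1].
\end{equation}

Let $\phi=g-\ell$. On $(0,y)$ we have $\phi'\ge K/2$. On $(y,\infty)$, with $z=1-x$,
\begin{equation}\label{eq:poly}
\phi'(x)=d(1+a_d)z^{d-1}+(d-1)a_{d-1}z^{d-2}+\dots+a_1,
\end{equation}
which is not the zero polynomial by \eqref{eq:coef}. We exclude both alternatives of Lemma \ref{lem:cross}. Alternative (b) fails for large $N$, because $M_\phi(y-)\ge cK\pi_0/N$, the jump at $y$ has size at most $K+1$, and $p(y)$ is exponentially small.

Under (a), at most one of the $d+1$ points lies in $(0,y)$ and at most $d$ lie in $(y,\infty)$. So exactly $d$ lie in $(y,\infty)$, and $\phi'$ is negative at the first of these. Thus the polynomial \eqref{eq:poly} has $d-1$ roots $z_i<1/d$ and is negative for $z>\max_iz_i$. It follows that $1+a_d<0$ and, by Vieta's formula,
\[
(d-1)a_{d-1}=-d(1+a_d)\sum_{i=1}^{d-1}z_i<-(d-1)(1+a_d).
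\]
This contradicts \eqref{eq:coef} and proves \eqref{eq:claim}.

Now replace $\zeta$ in \eqref{eq:split} by an independent copy $\widetilde\zeta$, to get a process $\widetilde G$ with the law of $G$. Put $\ell=\|g\|(\Pi G-\Pi\widetilde G)/(\zeta-\widetilde\zeta)$. By Lemma \ref{lem:two}, $U(g-\ell)$ has at least $d$ zeros. So \eqref{eq:claim} yields $\|\Pi G-\Pi\widetilde G\|\ge cN^{3/4}|\zeta-\widetilde\zeta|$ almost surely. The theorem follows from $\E\|\Pi G-\Pi\widetilde G\|^2\le4\,\E\|\Pi G\|^2$.
\end{proof}

\section{Example: A hidden third mode}\label{sec:hidden}

From degree five on, the valley between two heavy modes can be split by a third mode of exponentially small mass. We show that no pair $(q,w)$ then responds correctly to jumps on both sides of this mode. This requires a comparison of three paths instead of two.

\begin{theorem}\label{thm:hidden}
Let $d\ge5$ and $\kappa=\lceil2d/3\rceil$. In \eqref{eq:family} take $\beta=1/2$ and $Q(x)=((x-1/2)^2+\alpha)(1+x)^{d-5}$, where $\alpha=\alpha(d)>0$ is so small that $x(1-x)^2Q(x)$ is smaller at $1/2$ than at $1/4$ and at $3/4$. For all $N\ge C$ and all $(q,w)$,
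\[
\mathbb P\big(\|\Pi_{q,w}G\|>cN^{\kappa/2}\big)>1/4 .
\]
\end{theorem}

\begin{proof}
Here $\pi_0\asymp\pi_1\asymp1$. Put $y_1=1/4$, $y_2=3/4$ and $\bar p=p(y_1)+p(y_2)$. By the choice of $\alpha$, for large $N$,
\begin{equation}\label{eq:hidden}
\int_{y_1}^{y_2}xp(x)\dd x>8\bar p .
\end{equation}

\emph{Step 1: The perturbations.} Choose $\delta\in(0,1/4)$ with $\int_0^1|\ell'|\dd x\ge8\delta\max_{[0,1]}|\ell'|$ for all $\ell\in\cP$. Let $I=(\delta,1-\delta)$ and $A=N^d$. For $i=1,2$, let $g_i$ equal $0$ on $[0,\delta]$ and $1$ on $[1-\delta,\infty)$, have slope $-A$ on $I$, and be continuous except for a jump at $y_i$. The height of this jump is $1+(1-2\delta)A\le A$.

Let $\ell^*$ be the polynomial with $\ell^*(0)=0$, $\ell^*(1)=1$ and derivative proportional to $x^{d-\kappa}(1-x)^{\kappa-1}$. Since $I$ has exponentially small probability and $3\kappa\le2d+2$, relation \eqref{eq:mom} gives
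\[
\|g_i-\ell^*\|^2\le C\big(N^{-2(d-\kappa+1)}+N^{-\kappa}\big)\le CN^{-\kappa}.
\]
Choose $\tau\asymp N^{\kappa/2}$ with $\tau\|g_i-\ell^*\|\le1/12$ for $i=1,2$.

\emph{Step 2: Three paths.} Let $\varepsilon>0$ be a small constant, and assume that $\mathbb P(\|\Pi G\|>\varepsilon\tau)\le1/4$. By the remark after \eqref{eq:split}, the same probability for $G+\tau U(g_i-\ell^*)$ is at most $1/3$. Since $1/4+2/3<1$, there is a path $G$ for which all three norms are at most $\varepsilon\tau$. For this path define
\[
\ell_i=\tau^{-1}\big(\Pi(G+\tau Ug_i)-\Pi G\big),\qquad\phi_i=g_i-\ell_i,\qquad M_i=M_{\phi_i}.
\]
Then $\|\ell_i-\ell^*\|\le2\varepsilon$. By Lemma \ref{lem:two}, each of $U\phi_1$, $U\phi_2$ and $U(\phi_1-\phi_2)$ has at least $d$ zeros.

By \eqref{eq:var}, $|\ell_i'|\le CN^{d/2}\le A/2$ on $[0,1]$, so $\phi_i'\le-A/2$ on $I\setminus\{y_i\}$. As $P_1\ell^*-P_0\ell^*\to1$, the same inequality gives $P_1\ell_i-P_0\ell_i>0$ if $\varepsilon$ is small enough. Hence $\ell_i'$ is positive somewhere in $I$. Indeed, otherwise the choice of $\delta$ would give $\ell_i(1)-\ell_i(0)\le-4\delta\max_{[0,1]}|\ell_i'|$, whereas $P_1\ell_i-P_0\ell_i$ differs from $\ell_i(1)-\ell_i(0)$ by at most $CN^{-1/2}\max_{[0,1]}|\ell_i'|$.

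\emph{Step 3: The contradiction.} Suppose that $\phi_i$ satisfied alternative (a) of Lemma \ref{lem:cross}. At most one of the $d+1$ points could lie in $I$, and if one does, we move it to a point of $I$ where $\ell_i'>0$. Then $-\ell_i'$ alternates at $d+1$ points, which its degree forbids. So (b) holds, and
\[
|M_1(y_1)|\le A\bar p,\qquad|M_2(y_2)|\le A\bar p .
\]
Off its jumps, $\phi_1-\phi_2$ has the derivative $\ell_2'-\ell_1'$. If this polynomial is not zero, (a) is again impossible, and (b) gives $|M_1(y_j)-M_2(y_j)|\le A\bar p$ for some $j\in\{1,2\}$. If it is zero, the same inequality holds with $j=1$ by the definition of $M_i$.

Let $i\ne j$. We have shown that $|M_i(y_i)|\le A\bar p$ and $|M_i(y_j)|\le2A\bar p$. Therefore
\[
-3A\bar p\le M_i(y_2)-M_i(y_1)\le-\frac A2\int_{y_1}^{y_2}xp(x)\dd x+A\bar p ,
\]
which contradicts \eqref{eq:hidden}.
\end{proof}

\section{Upper bounds}\label{sec:upper}

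The next lemma shows that certain Stein moment equations can be imitated by weights.

\begin{lemma}\label{lem:real}
Let $0<t_1<\dots<t_{d-1}\le\infty$. Let $\mu\ne0$ be a finite signed measure on $(0,\infty]$, without mass at the $t_j$, which is alternately nonnegative and nonpositive on the components of $(0,\infty]\setminus\{t_1,\dots,t_{d-1}\}$. Put $f_\mu=\int m_t\,\mu(\mathrm dt)$ and $\cF=\mathrm{span}\{m_{t_1},\dots,m_{t_{d-1}},f_\mu\}$. Then
\begin{equation}\label{eq:system}
P(f\tilde\ell')=-\G(\cT f),\qquad f\in\cF,
\end{equation}
has a unique solution $\tilde\ell\in\cP$, and $d\,\Lambda(\vartheta)\le\inf_w\E\|\Pi_{2,w}G\|^2\le\E\|\tilde\ell\|^2$.
\end{lemma}

\begin{proof}
The system says that $G-U\tilde\ell$ vanishes at the $t_j$ and has $\mu$-integral zero. By Lemma \ref{lem:cheb}, there is a basis $h_1,\dots,h_d$ of $\cP$ such that $Uh_i(t_j)=\delta_{ij}$ for $j<d$, and $Uh_d$ has the sign of $\mu$ and no further zeros. Thus $\int Uh_d\dd\mu>0$, which gives unique solvability.

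After an approximation of $\mu$ in total variation, we may assume that $\nu=\mu/Uh_d$ is a finite positive measure. The normal equations for least squares with respect to $\nu_k=\nu+k\sum_j\delta_{t_j}$ read
\[
\int(G-U\ell)\dd\mu=0,\qquad(G-U\ell)(t_i)+\frac1k\int(G-U\ell)\,Uh_i\dd\nu=0\quad(i<d),
\]
and tend to \eqref{eq:system} as $k\to\infty$. Finally, each $\nu_k$ is a weak limit on $[0,\infty]$ of measures $w\dd t$. In each of these three approximations, the deterministic matrix of the linear system tends to an invertible matrix, and the Gaussian right-hand side converges in mean square. So the risks converge.
\end{proof}

With a point mass for $\mu$, the lemma covers the span of any $d$ distinct functions $m_t$, $t>0$.

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
We check that the efficient test functions of \citet{EFGPS} are covered by Lemma \ref{lem:real}. For $d=1$, take $\mu=\delta_\infty$. For $d=2$, consider the Mills ratio
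\[
R(x)=\frac1{p(x)}\int_x^\infty p(u)\dd u=\int_0^\infty e^{s(x)u+\vartheta_2u^2}\dd u .
\]
It satisfies $R''>0$, $R'(\infty)=0$ and $\cT R=-1$. Take $t_1=\infty$ and $\mu=R''\dd t$, so that $f_\mu=R(0)-R$ and $\cT f_\mu=1+R(0)s$.

Since $\cT m_\infty=1+xs$, in both cases $\cT\cF$ is the space of centered polynomials of degree at most $d$. As $P(f\ell')=-P(\ell\,\cT f)$, the solution of \eqref{eq:system} is $\ell^{ML}$. Hence $\Lambda\le1$.
\end{proof}

The following result completes the proof of Theorem \ref{thm:main}. It is derived from Lemma \ref{lem:real} in the appendix.

\begin{theorem}\label{thm:upper}
Let $d\ge3$, $B\ge1$ and $H(\vartheta)\le B$. Then (a) $\Lambda(\vartheta)\le CB^{2d/3+\gamma}$ for an absolute constant $\gamma$, and (b) $\Lambda(\vartheta)\le CB^{3/2}$ if $d=3$.
\end{theorem}

\section{Notes and comments}\label{sec:notes}

All bounds concern the limit $n\to\infty$ at a fixed parameter. The lower bounds cover the weights $e^{-at}$ used by \citet{BEK} and, by Theorem \ref{thm:limit}, every data-driven choice of $a$ that converges in probability to a positive number. They make no statement about tuning that fails to converge. The weights behind the upper bounds depend on $\vartheta$ and are nearly singular. Their purpose is to show how sharp the lower bounds are, and we do not propose them for practical use.

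Our results do not conflict with the simulations of \citet{BEK}, which concern the log-concave submodel $\vartheta_2=0$ of the cubic family. They show that once this one coefficient is free, no choice of $q$ and $w$ keeps the efficiency bounded away from zero.

We have not determined the exact order of $\Lambda_d(B)$ for $d\ge4$. For $d\ge5$, the gap in the exponent is at most $\gamma$, which we did not try to optimize. For $d=4$, the construction of Section \ref{sec:hidden} is unavailable, and we do not know whether $3/2$ is the true exponent.

\appendix
\section{Additional material for Section \ref{sec:upper}}

Let $J=[y,y+\sigma]\subset[0,\infty)$ be an interval on which $|V-V(y)|\le1$, and put $z=(x-y)/\sigma$. The \emph{grid} of $J$ consists of the points $t_i=y+\sigma(i+1)/(d+2)$, $0\le i\le d+1$. For $1\le i\le d$, let $f_i$ be the piecewise linear hat function with support $[t_{i-1},t_{i+1}]$ and $f_i(t_i)=1$. Let $\bar f_i\in\mathrm{span}\{m_{t_1},\dots,m_{t_d}\}$ be determined by $\bar f_i(t_j)=\delta_{ij}$, $1\le j\le d$.

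\begin{lemma}\label{lem:hat}
The $d\times d$ matrices $[P(f_iz^{j-1})]$ and $[P(\bar f_iz^{j-1})]$ have determinant at least $c(\sigma p(y))^d$.
\end{lemma}

\begin{proof}
By the integral form of the Cauchy--Binet formula, the first determinant equals
\[
\int_{0<x_1<\dots<x_d}\det[f_i(x_k)]\,\prod_{k<l}\frac{x_l-x_k}{\sigma}\,\prod_kp(x_k)\dd x .
\]
The integrand is nonnegative, because consecutive B-splines evaluated at increasing points have a nonnegative determinant [\citet{Karlin}, Chapter 10]. Where $|x_k-t_k|\le\sigma/(4d+8)$ for all $k$, the matrix $[f_i(x_k)]$ has diagonal entries at least $3/4$ and off-diagonal column sums at most $1/4$. Its determinant there is at least $2^{-d}$, and this region yields the bound. The same argument applies to the $\bar f_i$, which are the linear B-splines with knots $0,t_1,\dots,t_{d+1}$ evaluated at $\min\{x,t_d\}$.
\end{proof}

Put $\Omega_y(r)=\sum_{k=1}^d|V^{(k)}(y)|r^k/k!$, define $\sigma_y$ by $\Omega_y(\sigma_y)=1$, and let $J_y=[y,y+\sigma_y]$. By equivalence of norms, the oscillation of the polynomial $V$ on $[y,y+r]$, or on $[y-r,y]$, is $\asymp\Omega_y(r)$. Likewise $\Omega_y(r)\asymp\Omega_{y'}(r)$ if $|y-y'|\le r$. For $r\ge\sigma_y$,
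\begin{equation}\label{eq:growth}
\Omega_y(r)\ge r/\sigma_y,\qquad\text{and}\qquad\Omega_y(r)\ge(r/\sigma_y)^2\quad\text{if }V'(y)=0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper} (a)]
We write $u\preceq v$ if $u\le CB^av$ for a constant $a$ that does not depend on $d$. Let $x_0$ minimize $V$ on $[0,\infty)$. Rescale so that $\sigma_{x_0}=1$, and write $\Omega=\Omega_{x_0}$. Between $x_0$ and $x$ we have $V(x_0)\le V\le V(x)+B$, so
\begin{equation}\label{eq:osc}
\Omega(|x-x_0|)\le C\big(V(x)-V(x_0)+B\big),\qquad x\ge0 .
\end{equation}
Together with \eqref{eq:growth}, this gives $c/B\le p(x_0)\le e$.

Let $\cY$ consist of $x_0$ and of those other local minimizers $y$ of $V$ on $[0,\infty)$ for which $V(y)\le V(x_0)+B$, and $V\ge V(y)$ on the side of $y$ facing away from $x_0$. This set has at most $d$ elements. Define $\rho$ by $\Omega(\rho)=C_1B$, with a large constant $C_1$. Then $1\le\rho\le C_1B$. For $y\in\cY$ we have $|y-x_0|\le\rho$ and $1\le\Omega_y(\rho)\le CB$, whence $c/B\le\sigma_y\le CB$.

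Let $r=|x-x_0|$. If $r\le\rho$, then $|s(x)|\le CB$. If $r>\rho$, then $|s(x)|\le d\,\Omega(r)$ and, by \eqref{eq:osc}, $V(x)-V(y)\ge c\,\Omega(r)\ge cr$. Consequently,
\begin{equation}\label{eq:tail}
\int_{\{p\le ep(y)\}}\big(1+s^2+(x-x_0)^2\big)p\dd x\preceq p(y),\qquad y\in\cY .
\end{equation}
For $y=x_0$, the domain of integration is the whole half line.

\emph{Step 1: Reduction to the intervals $J_y$.} We show that
\begin{equation}\label{eq:local}
\|\ell\|^2\preceq B^{2d/3}\sum_{y\in\cY}p(y)\max_{J_y}|\ell'|^2,\qquad\ell\in\cP .
\end{equation}
Let $I_y$ be the convex hull of $J_y\cup\{x_0\}$. For each $x\geq0$ there is a $y\in\cY$ with
\[
p(x)\le Cp(y)\exp\big(-c\,\mathrm{dist}(x,I_y)/\sigma_y\big).
\]
To see this, let $x>x_0$, the other side being analogous. If $V(x)>V(x_0)+B$, take $y=x_0$ and use \eqref{eq:osc}. If not, and if $V$ attains its minimum over $[x,\infty)$ at some $y>x$, then $y\in\cY$, $x\in I_y$ and $p(x)\le p(y)$. In the remaining case, take the smallest $y\in[x_0,x]$ such that $V$ is nondecreasing on $[y,x]$. Then $y\in\cY$ and $V(x)-V(y)\ge c\,\Omega_y(x-y)$, and \eqref{eq:growth} applies. Since $\sigma_y\le|I_y|\le CB$, it follows that
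\[
\|\ell\|^2\le P(\ell-\ell(x_0))^2\le C\sum_{y\in\cY}p(y)|I_y|^3\max_{I_y}|\ell'|^2\preceq\sum_{y\in\cY}p(y)\max_{I_y}|\ell'|^2 .
\]

Let $L=|y-x_0|$. If $L\le\sigma_y$, then $\max_{I_y}|\ell'|\le C\max_{J_y}|\ell'|$. Otherwise $|I_y|\le2L$, and we use $\Omega_y(L)\asymp\Omega(L)\le CB$. By \eqref{eq:growth}, $L/\sigma_u\le CB$ for both points $u\in\{x_0,y\}$. For the larger of them, which is a critical point of $V$, even $L/\sigma_u\le C\sqrt B$. Moreover,
\[
L^j|\ell^{(j+1)}(u)|\le C(L/\sigma_u)^j\max_{J_u}|\ell'| .
\]
Apply Hermite interpolation to $\ell'$, with $k=\lceil d/3\rceil$ conditions at the smaller point and $d-k$ at the larger. As $k-1\le d/3$ and $(d-k-1)/2\le d/3$, we get $\max_{I_y}|\ell'|\le CB^{d/3}\max_{J_y\cup J_{x_0}}|\ell'|$. Since $p(y)\le p(x_0)$, this proves \eqref{eq:local}.

\emph{Step 2: Choice of $\cF$.} Let $t_-$ and $t_+$ be the smallest and the largest point in the grids of all $J_y$, $y\in\cY$. Then $t_-\ge c/B$ and $t_+-t_-\le CB$. Put $f_-=m_{t_-}/t_-$ and $f_+=m_{t_+}-m_{t_-}$. For $t$ in the grid of $J_y$, put
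\[
f_{y,t}=\begin{cases}m_{t_+}-m_t,&y\ge x_0,\\ tf_--m_t,&y<x_0,\end{cases}
\qquad\lambda_{y,t}(\ell)=p(y)^{-1/2}P(f_{y,t}\ell').
\]
All these functions satisfy $|f|+|f'|\preceq1$, and $f_{y,t}$ is supported in $\{p\le ep(y)\}$. By \eqref{eq:tail},
\begin{equation}\label{eq:noise}
Pf_\pm^2+P(\cT f_\pm)^2\preceq1,\qquad Pf_{y,t}^2+P(\cT f_{y,t})^2\preceq p(y).
\end{equation}

Let $\cP_0=\{\ell\in\cP\mid P(f_\pm\ell')=0\}$. On this space, $\lambda_{y,t}(\ell)=-p(y)^{-1/2}U\ell(t)$. By Lemma \ref{lem:cheb}, $\cP_0$ has dimension $d-2$ and the $\lambda_{y,t}$ span its dual. Select $d-2$ of them whose determinant on $\cP_0$ has maximal absolute value. By Cramer's rule, every $\lambda_{y,t}$ is, on $\cP_0$, a combination of the selected ones with coefficients in $[-1,1]$. The selected points $t$ are distinct and differ from $t_\pm$. Let $\cF$ be spanned by the $m_t$ at these points and at $t_\pm$, and let $\tilde\ell$ solve \eqref{eq:system}.

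\emph{Step 3: The risk.} By \eqref{eq:system} and \eqref{eq:noise}, $\E\lambda_{y,t}(\tilde\ell)^2\preceq1$ for the selected functionals. Choose $\ell_0$ with $\ell_0'=a_0+a_1(x-x_0)$ such that $\tilde\ell-\ell_0\in\cP_0$. The $2\times2$ system for $(a_0,a_1)$ has entries of size $\preceq1$ and determinant
\[
\iint_{x<u}\big(f_-(x)f_+(u)-f_+(x)f_-(u)\big)(u-x)\,p(x)p(u)\dd x\dd u .
\]
The first factor is nonnegative, and it equals $u-x$ if $x,u\in[t_-,t_+]$. This interval contains the grid of $J_{x_0}$, so the determinant is at least $cp(x_0)^2\ge c/B^2$. Hence $\E(a_0^2+a_1^2)\preceq1$. By \eqref{eq:tail}, \eqref{eq:noise} and the Cauchy--Schwarz inequality, $\E\lambda_{y,t}(\ell_0)^2\preceq1$ for all $(y,t)$. Applying Step 2 to $\tilde\ell-\ell_0$, we conclude that $\E\lambda_{y,t}(\tilde\ell)^2\preceq1$ for all $(y,t)$.

Finally, the second differences of $t\mapsto f_{y,t}$ along the grid of $J_y$ are the hat functions $f_i$ of $J_y$, multiplied by $\sigma_y/(d+2)$. The first matrix in Lemma \ref{lem:hat} has entries at most $C\sigma_yp(y)$, so the lemma gives
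\[
\sigma_yp(y)\max_{J_y}|\tilde\ell'|\le C\max_i|P(f_i\tilde\ell')|\le C\sigma_y^{-1}p(y)^{1/2}\max_t|\lambda_{y,t}(\tilde\ell)| .
\]
Thus $p(y)\,\E\max_{J_y}|\tilde\ell'|^2\preceq1$. Now \eqref{eq:local} and Lemma \ref{lem:real} yield $\Lambda\preceq B^{2d/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper} (b)]
Let $d=3$. For an interval $J=[y,y+\sigma]$ as in Lemma \ref{lem:hat},
\begin{equation}\label{eq:one}
(\sigma p(y))^{-1}+P(z^2+\sigma^2s^2)\le K\qquad\text{implies}\qquad\Lambda\le C_K(1+Pz^6),
\end{equation}
where $C_K$ depends only on $K$. Indeed, take $\cF=\mathrm{span}\{\bar f_1,\bar f_2,\bar f_3\}$ and note that $0\le\bar f_i\le1$ and $|\bar f_i'|\le C/\sigma$. Regard \eqref{eq:system} as a system for the coefficients of $\sigma\tilde\ell'$ in powers of $z$. Its matrix has bounded entries and a determinant bounded from below, and its right-hand side has bounded variance. This gives \eqref{eq:one}.

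Unimodal densities are covered by part (a) with $B=1$. Otherwise we rescale so that $V'(x)=N(x-b)(x-1)$ with $0<b<1$. Then
\[
V(1)=\tfrac N6(3b-1),\qquad V(b)=\tfrac N6b^2(3-b),\qquad V(x)-V(1)=\tfrac N6(x-1)^2(2x+1-3b).
\]
If $b\notin[1/6,1/2]$, then $|V(1)-V(0)|\ge N/12$. The oscillation of $V$ between its minimizer $x_0$ and any $x\geq0$ is then at most $12(V(x)-V(x_0))$. For $J=J_{x_0}$ we get $V(x)-V(x_0)\ge c(|z|-1)$ and $\sigma|s|\le C(1+z^2)$, so \eqref{eq:one} gives $\Lambda\le C$.

Now let $b\in[1/6,1/2]$. Then $H(\vartheta)\asymp N$, and by part (a) we may assume that $N$ is large. Condition \eqref{eq:W} holds, as $V$ is concave on $[0,b]$. Also $P_0s^2\le N^2$ and $P_1s^2\le CN$. We show that $\Lambda\le CN^{3/2}$.

\emph{Case 1: $\pi_0\le N^{-3/2}$.} Use \eqref{eq:one} with $y=1$ and $\sigma=N^{-1/2}$. Its hypothesis holds with $K=C(1+\pi_0N)\le C$, and $Pz^6\le C(1+\pi_0N^3)\le CN^{3/2}$.

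\emph{Case 2: $\pi_1\le N^{-9/2}$.} Use \eqref{eq:one} with $y=0$ and $\sigma=N^{-1}$. Now $K=C(1+\pi_1N^2)\le C$, and $Pz^6\le C(1+\pi_1N^6)\le CN^{3/2}$.

\emph{Case 3: $\pi_0>N^{-3/2}$ and $\pi_1>N^{-9/2}$.} We use a test function that follows $1/p$ across the valley. The zeros of $(1/p)''=(V''+V'^2)/p$ in $(0,1)$ are the solutions $x<(1+b)/2$ of
\[
\frac{(x-b)(1-x)}{\sqrt{1+b-2x}}=\pm N^{-1/2}.
\]
The left-hand side has absolute value at least $c|x-b|$, and derivative $\asymp1$ near $b$. So there are exactly two zeros $t_1<b<t_2$, both simple, and $t_2-t_1\asymp N^{-1/2}$. Lemma \ref{lem:real} applies with $\mu=-(1/p)''\mathbf 1_{(0,1)}\dd t$. Since $p'(1)=0$, we have $f_\mu(x)=1/p(\min\{x,1\})-1/p(0)$. A basis of $\cF$ is
\[
g_2=\frac{m_{t_2}-m_{t_1}}{t_2-t_1},\qquad g_1=m_{t_1}-t_1g_2,\qquad
g_3=\Big(\frac1p-\frac{1-g_2}{p(0)}-\frac{g_2}{p(1)}\Big)\mathbf 1_{[0,1]} .
\]
The interval $[t_1,t_2]$ has exponentially small probability, while $\pi_0$ and $\pi_1$ are at least a fixed power of $N$. Using $\cT(1/p)=0$ and \eqref{eq:mom}, we find $Pg_1\asymp\pi_0/N$, $Pg_2\asymp\pi_1$, and
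\[
P(\cT g_1)^2\le C\pi_0,\qquad P(\cT g_2)^2\le CN\pi_1,\qquad
P(\cT g_3)^2\le C\Big(\frac{\pi_0N^2}{p(0)^2}+\frac{\pi_1N}{p(1)^2}\Big)\le\frac C{\pi_0\pi_1}.
\]
Define $\lambda_i(\ell)=P(g_i\ell')/Pg_i$ for $i=1,2$, and $\lambda_3(\ell)=P(g_3\ell')$. The solution of \eqref{eq:system} satisfies
\begin{equation}\label{eq:lam}
\E\lambda_1(\tilde\ell)^2\le\frac{CN^2}{\pi_0},\qquad\E\lambda_2(\tilde\ell)^2\le\frac{CN}{\pi_1},\qquad\E\lambda_3(\tilde\ell)^2\le\frac C{\pi_0\pi_1}.
\end{equation}

Put $\Delta=\ell(1)-\ell(0)$ and $|\ell|=|\ell'(0)|+|\ell'(1)|+|\Delta|$, which is a norm on $\cP$. By \eqref{eq:mom},
\[
\lambda_1=\ell'(0)+O\Big(\frac{|\ell|}N\Big),\qquad\lambda_2=\ell'(1)+O\Big(\frac{|\ell|}{\sqrt N}\Big),\qquad\lambda_3=\Delta+O\Big(\frac{|\ell'(1)|}{\sqrt N}+\frac{|\ell|}N\Big).
\]
In particular, $|\ell|\le C\sum_i|\lambda_i(\ell)|$. Taylor expansion at $0$ and at $1$ gives
\[
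\|\ell\|^2\le C\Big[\frac{\pi_0}{N^2}\ell'(0)^2+\frac{\pi_1}N\ell'(1)^2+\pi_0\pi_1\Delta^2+\Big(\frac{\pi_0}{N^4}+\frac{\pi_1}{N^2}\Big)|\ell|^2\Big].
\]
By the three expansions above, this remains true with $\lambda_1,\lambda_2,\lambda_3$ in place of $\ell'(0),\ell'(1),\Delta$. With \eqref{eq:lam} we conclude that
\[
\E\|\tilde\ell\|^2\le C\Big[1+\Big(\frac{\pi_0}{N^4}+\frac{\pi_1}{N^2}\Big)\Big(\frac{N^2}{\pi_0}+\frac N{\pi_1}\Big)\Big]
\le C\Big(\frac1{\pi_0}+\frac1{N^3\pi_1}\Big)\le CN^{3/2}. \qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Betsch et~al.(2019)]{BEK} Betsch, S., Ebner, B., and Klar, B. (2019). Minimum $L^q$-distance estimators for non-normalized parametric models. arXiv:1909.00002.

\bibitem[Boos(1981)]{Boos} Boos, D.~D. (1981). Minimum distance estimators for location and goodness of fit. \emph{J. Amer. Statist. Assoc.}, 76:663--670.

\bibitem[de~Jong and Han(2002)]{dJH} de~Jong, R. and Han, C. (2002). The properties of $L_p$-GMM estimators. \emph{Econometric Theory}, 18:491--504.

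\bibitem[Ebner et~al.(2025)]{EFGPS} Ebner, B., Fischer, A., Gaunt, R.~E., Picker, B., and Swan, Y. (2025). Stein's method of moments. \emph{Scand. J. Statist.}; arXiv:2305.19031.

\bibitem[Jackson(1921)]{Jackson} Jackson, D. (1921). Note on a class of polynomials of approximation. \emph{Trans. Amer. Math. Soc.}, 22:320--326.

\bibitem[Karlin(1968)]{Karlin} Karlin, S. (1968). \emph{Total Positivity}, Vol.~I. Stanford University Press.

\bibitem[Koehler et~al.(2023)]{KHR} Koehler, F., Heckett, A., and Risteski, A. (2023). Statistical efficiency of score matching: The view from isoperimetry. In \emph{International Conference on Learning Representations}.

\bibitem[LaRiccia(1982)]{LaRiccia} LaRiccia, V.~N. (1982). Asymptotic properties of weighted $L^2$ quantile distance estimators. \emph{Ann. Statist.}, 10:621--624.

\bibitem[Millar(1984)]{Millar} Millar, P.~W. (1984). A general approach to the optimality of minimum distance estimators. \emph{Trans. Amer. Math. Soc.}, 286:377--418.

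\bibitem[Nagai and Yano(2026)]{NY} Nagai, M. and Yano, K. (2026). A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510.

\bibitem[Pabbaraju et~al.(2023)]{PRSLMR} Pabbaraju, C., Rohatgi, D., Sevekari, A., Lee, H., Moitra, A., and Risteski, A. (2023). Provable benefits of score matching. arXiv:2306.01993.

\bibitem[Pinkus and Ziegler(1979)]{PZ} Pinkus, A. and Ziegler, Z. (1979). Interlacing properties of the zeros of the error functions in best $L^p$-approximations. \emph{J. Approx. Theory}, 27:1--18.

\bibitem[Uehara et~al.(2019)]{UKTM} Uehara, M., Kanamori, T., Takenouchi, T., and Matsuda, T. (2019). Unified estimation framework for unnormalized models with statistical efficiency. arXiv:1901.07710.

\bibitem[van~der Vaart and Wellner(1996)]{VW} van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

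\bibitem[Wenliang and Kanagawa(2020)]{WK} Wenliang, L.~K. and Kanagawa, H. (2020). Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087.

\end{thebibliography}

\end{document}
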